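# The Space Complexity of Perturbed Halfspace Counting

Claude

*Autonomous unpublished manuscript*

**Abstract**

The loss of a linear classifier cannot be approximated from a small summary of the data. Schwiegelshohn and Sohler therefore relaxed the task and based their streaming algorithms on counting the points in a halfspace with relative error $\epsilon$, where points close to the boundary may be counted either way. We determine the space needed for this problem in every fixed dimension $d\ge2$, when "close" means within a $\gamma$-fraction of the extent of the data. Up to logarithms and a factor $\gamma^{-\eta}$, for any fixed $\eta>0$, it is
$$\gamma^{-(d-1)/2}\cdot\min\{\gamma^{-1},\ \epsilon^{-4d/(d+1)^2}\}.$$
The lower bound holds for arbitrary encodings. The upper bound is attained by a weighted subset of the input, which can be maintained in an insertion-only stream using exponential time. Thus the earlier factor $\epsilon^{-3}$ can be lowered to $\epsilon^{-8/9}$ in the plane, but to no smaller power at the optimal exponent of $\gamma$.

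## 1 Introduction

A summary for classification has to tell us how many points a given hyperplane misclassifies. Schwiegelshohn and Sohler [14] showed that a purely multiplicative guarantee requires linear space. They obtained small sketches by also allowing the points to be slightly perturbed. Their results for the logistic and the perceptron loss both rest on one primitive, *approximate perturbed halfspace counting*. In this paper we ask how far their solution to this primitive can be improved.

For a finite multiset $X\subset\mathbb R^d$, let $N_X(w,t)$ be the number of points with $\langle w,x\rangle\ge t$. Let $D(w,X)=\max_{x\in X}\langle w,x\rangle-\min_{x\in X}\langle w,x\rangle$ be the extent of $X$.

**Problem 1** (Perturbed Halfspace Counting). Encode $X$ as a bit string, called an *$(\epsilon,\gamma)$-sketch*, from which a fixed decoder obtains for every query $(w,t)$ a number $a$ with
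$$(1-\epsilon)\,N_X\big(w,t+\gamma D(w,X)\big)\le a\le(1+\epsilon)\,N_X\big(w,t-\gamma D(w,X)\big).\tag{1}$$

This is the two-sided, affinely invariant form of Definition 2 in [14]. There, the perturbation in a unit direction $w$ is bounded by a quantity between $\gamma D(w,X)^2/4$ and $\gamma D(w,X)^2$. Our lower bound also holds with that convention, after scaling the instances to diameter 1. Our upper bounds refer to (1). The perceptron loss of [14] is the sum of one halfspace count for each label, so all bounds carry over to it.

Throughout, $d\ge2$ is fixed, $0\le\epsilon\le1/3$ and $0<\gamma\le1/2$. Points come from the grid $\{-\Delta,\dots,\Delta\}^d$. We set
$$\nu:=\frac{4d}{(d+1)^2},\qquad S(\epsilon,\gamma):=\gamma^{-(d-1)/2}\min\{\gamma^{-1},\epsilon^{-\nu}\},$$
so that $S(0,\gamma)=\gamma^{-(d+1)/2}$.

**Theorem 1.** *Let $\gamma$ be sufficiently small in terms of $d$. Then $(\epsilon,\gamma)$-sketches require $\Omega(S(\epsilon,\gamma))$ bits, even for $O(S(\epsilon,\gamma))$ points and $\Delta=O(1/\gamma)$. A randomized sketch or one-pass algorithm that answers each fixed query correctly with probability $2/3$ requires $\Omega(S(\epsilon,\gamma)/\log\frac1\gamma)$ bits.*

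**Theorem 2.** *For every fixed $\eta>0$, multisets of at most $n$ grid points have $(\epsilon,\gamma)$-sketches of $O(S(\epsilon,\gamma)\gamma^{-\eta}\log 2n+\log\Delta)$ bits.*

**Theorem 3.** *Fix $\eta>0$. Let at most $n$ grid points arrive in an insertion-only stream, where $n\ge2$ is known. A deterministic one-pass algorithm maintains a weighted subset $Y$ of $O(S(\epsilon,\gamma)\gamma^{-\eta}\log^{O(1)}n)$ points such that $a=N_Y(w,t)$ satisfies (1) for all queries. Its memory, including working space, is this bound times $O(\log(n\Delta/\gamma))$ bits. Its running time is exponential in its memory.*

### Related Work

**Sketches for Halfspaces** Lemma 4 of [14] stores $\tilde O(\epsilon^{-3})$ extent approximations of random subsamples. With the kernels of Agarwal, Har-Peled and Varadarajan [2], this amounts to $\tilde O(\epsilon^{-3}\gamma^{-(d-1)/2})$ space. For $\epsilon=0$ and points in the unit cube, da Fonseca and Mount [8] use $O(\gamma^{-d})$ counters and constant query time. Theorem 2 reduces this exponent to nearly $(d+1)/2$, without a bound on the query time.

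Points in convex position give the standard lower bound $\Omega(\gamma^{-(d-1)/2})$. Additive error without perturbations is governed by the discrepancy of halfspaces, which is $\Theta(n^{1/2-1/(2d)})$ by results of Alexander [3] and Matoušek [10]. Wei and Yi [15] derived bit lower bounds from discrepancy for orthogonal ranges. We know of no earlier tight bound in both parameters of Problem 1.

**Incidence Geometry** Lattice configurations in which every point either lies on a line or is far from it appear in the work of Cohen, Pohoata and Zakharov [7] and of Pohoata [12]. Adibelli and Tomon [1] use integer configurations to obtain discrepancy $\tilde\Omega(n^{1/2-1/(d+1)})$ for hyperplanes. Our hard instance combines the same arithmetic gap with the full discrepancy of halfspaces.

Our upper bound needs a version, in all dimensions, of the planar incidence lower bound in [7, Theorem 1.9]. We follow the framework of that paper: anisotropic cells, a Lipschitz function recording their number, an initial estimate, and the high-low method going back to Roth. We replace its analysis of direction sets by a differentiability argument.

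## 2 Preliminaries

Constants may depend on $d$ and on fixed exponents such as $\eta$. Logarithms are binary. We write $k=d-1$ and $e(t)=\exp(2\pi it)$. Dyadic cubes are half-open.

We mostly write points as $p=(x,y)$ and queries as $h=(m,c)$, both in $\mathbb R^k\times\mathbb R$, and set
$$v(p,h):=y+c+x\cdot m,\qquad N(h,t):=|\{p\in X: v(p,h)\ge t\}|.$$
In the *normalized problem* we have $X\subset[0,1)^d$ and $m\in[0,1)^k$, and the answer must lie between $(1-\epsilon)N(h,\gamma)$ and $(1+\epsilon)N(h,-\gamma)$. Let $T(\epsilon,\gamma,n)$ be the number of bits this needs for at most $n$ points. Here $\gamma\le 1$ is a power of two. Valid answers for the parts of a partition of $X$ add up to a valid answer for $X$.

The *grid problem* is the special case in which $X$ has no repeated points, $c\in[-d,0]$, and all coordinates of points and queries are multiples of $\gamma/(2d)$. It has $O(\gamma^{-d})$ possible points and queries.

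**Fact 1.** *If $b\ge1$ bits suffice for the grid problem with parameters $\epsilon,\gamma$, then $T(\epsilon,2\gamma,n)=O(b\log 2n)$. In particular, $T(\epsilon,\gamma,n)=O(\gamma^{-d}\log2n)$.*

*Proof.* Queries with $c\notin[-d,0]$ contain all points or none. Rounding down all coordinates changes $v$ by at most $\gamma$. The binary digits of the resulting multiplicities define at most $\log 2n$ sets, which we sketch separately. □

Let $Q,\Theta\subseteq[0,1)^k$ be cubes with sides $\alpha,\beta$ and lower corners $x_Q,m_\Theta$. For $x\in Q$ and $m\in\Theta$ we have
$$v(p,h)=[\,y+x\cdot m_\Theta\,]+[\,c+x_Q\cdot(m-m_\Theta)\,]+(x-x_Q)\cdot(m-m_\Theta).\tag{2}$$
After division by $\alpha\beta$, this is again the function $v$ in *rescaled coordinates*. These are $(x-x_Q)/\alpha$, $(m-m_\Theta)/\beta$, and the two brackets divided by $\alpha\beta$. A constant may be moved from one bracket to the other.

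**Fact 2.** *Let $\alpha\beta\ge\gamma$. Suppose that all points have $x\in Q$, all queries have $m\in\Theta$, and one of the brackets in (2) stays in a known interval of length $O(\alpha\beta)$. Then $O(T(\epsilon,\gamma/(\alpha\beta),n)+\log2n)$ bits suffice.*

*Proof.* For the first bracket, split the points into $O(1)$ groups and rescale. For the second, $v(p,\cdot)$ has constant sign unless the first bracket lies in an interval of length $O(\alpha\beta)$. One counter handles the points outside that interval. □

We also use two standard results. First, every finite set $X\subset\mathbb R^d$ has a *$\delta$-approximation* of size $O(\delta^{-2d/(d+1)})$. This is a subset which, uniformly reweighted, gives all halfspace counts up to an error of $\delta|X|$ [10]. Second, a Hamming ball of radius $N/4$ in $\{0,1\}^N$ has at most $2^{0.82N}$ elements.

## 3 Lower Bounds for Perturbed Halfspace Counting

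Discrepancy arguments distinguish point sets by halfspaces that pass very close to many points, and perturbations erase such differences. We avoid this by moving both the points and the halfspaces to nearby rational positions. This opens a gap around every hyperplane and preserves most of the discrepancy.

**Lemma 1.** *For every sufficiently large integer $H$ there are a multiset $P$ of $O(H^{d+1})$ points and a set $\mathcal H$ of $H^{O(1)}$ queries, all with coordinates $O(1)$, and a family $\mathcal U$ of $2^{\Omega(H^{d+1})}$ submultisets of $P$ such that*

1. *$|v(p,h)|\ge1/(2H^2)$ for all $p\in P$ and $h\in\mathcal H$, and*
2. *for any two members of $\mathcal U$, the counts $N(h,0)$ differ by $\Omega(H^{(d^2-1)/(2d)})$ for some $h\in\mathcal H$.*

*Proof.* Let $\theta>0$ be a small constant and let $r=\lfloor\theta^2H^{1+1/d}/2\rfloor$. Until $\theta$ is chosen, implied constants do not depend on it. Call $z\in\mathbb R^d$ *good* if it is within $\ell_\infty$-distance $\theta/r$ of $q^{-1}\mathbb Z^d$ for some integer $1\le q\le H$.

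By Dirichlet's theorem, every $z$ is within distance $2/(qH^{1/d})$ of $q^{-1}\mathbb Z^d$ for some $q\le H$. If $q\ge\theta H$, then $z$ is good. In a fixed box, each single $q$ accounts for measure $O(1/H)$. Hence the points of the box that are not good have measure $O(\theta)$.

By averaging, some translate of $r^{-1}\{0,\dots,r-1\}^d$ inside $[0,1]^d$ has a set $G$ of at least $r^d/2$ good points. For $p\in G$, let $p^*$ be its rational approximation. For a good query $h$, let $h^*$ be its rational approximation with $1/(2H^2)$ added to $c$. Then
$$v(p^*,h^*)\in\frac1{qq'}\mathbb Z+\frac1{2H^2}\qquad\text{for some }q,q'\le H.$$
So the first claim holds for $P=\{p^*:p\in G\}$ and the set $\mathcal H$ of all $h^*$ with $h\in[0,1]^k\times[-d-1,1]$ good. Since $H^{-2}\le\theta/r$, we also have $|v(p^*,h^*)-v(p,h)|=O(\theta/r)$.

Let $B=[0,1]^k\times[-d-1,0]$ and $h_+=(m,c+\frac1{4r})$. Define an operator $A:\mathbb R^G\to L^2(B)$ by the kernel
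$$A(h,p)=\mathbb 1[v(p,h_+)\ge0]-\mathbb 1[v(p,h)\ge0].$$
Put $\hat u(\zeta)=\sum_pu_pe(\zeta\cdot p)$. We apply Plancherel's theorem in $c$, keep only $\xi\in[r,2r]$, and substitute $\zeta=(\xi m,\xi)$:
$$\|Au\|^2=\int_{[0,1]^k}\int_{\mathbb R}|\hat u(\xi m,\xi)|^2\,\frac{\sin^2(\pi\xi/4r)}{(\pi\xi)^2}\,d\xi\,dm
\ \ge\ \frac{c_1}{r^{k+2}}\int_{[0,r]^k\times[r,2r]}|\hat u|^2\ =\ \frac{c_1}{r}\|u\|^2.\tag{3}$$
Here $c_1>0$ depends only on $d$. The last step holds because differences of points of $G$ lie in $r^{-1}\mathbb Z^d$.

If $h$ and $h_+$ are both good, define $A^*(h,p)$ like $A(h,p)$, using $p^*$, $h^*$ and $(h_+)^*$. Otherwise set $A^*(h,p)=0$. In the first case, the kernels differ only if $|v(p,h)|$ or $|v(p,h_+)|$ is $O(\theta/r)$. For each $p$, this happens on a set of measure $O(\theta/r)$. The second case has measure $O(\theta)$, and each row of $A$ has at most $r^k$ nonzero entries, one for each value of $x$. Therefore
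$$\sum_{p\in G}\int_B|A(h,p)-A^*(h,p)|^2\,dh=O(\theta r^k).$$

The left side is the mean of $\|(A-A^*)u\|^2$ over $u\in\{-1,1\}^G$. So half of these vectors satisfy $\|(A-A^*)u\|^2=O(\theta r^k)$. Among them, greedily select $2^{\Omega(r^d)}$ vectors at pairwise Hamming distance at least $|G|/4$. For two selected vectors, (3) gives
$$\|A^*(u-u')\|\ge\big(\sqrt{c_1/2}-O(\sqrt\theta)\big)r^{k/2}.$$
Fix $\theta$ so that this is $\Omega(r^{k/2})$. Since $B$ has bounded volume, $|A^*(u-u')(h)|=\Omega(r^{k/2})$ for some $h$. The multisets $\{p^*:u_p=1\}$ and $\{p^*:u'_p=1\}$ then differ by $\Omega(r^{k/2})$ on $h^*$ or on $(h_+)^*$. As $r=\Theta(H^{1+1/d})$, the lemma follows. □

We now place many independent copies of this configuration along a paraboloid.

*Proof of Theorem 1.* Let $H=\lfloor c_2\min\{\gamma^{-1/2},\epsilon^{-\nu/2}\}\rfloor$ for a small constant $c_2$. Since
$$(d+1)-\frac{d^2-1}{2d}=\frac{(d+1)^2}{2d}=\frac2\nu,$$
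the difference in Lemma 1 exceeds $2\epsilon|P|$. Thus counts with relative error $\epsilon$ distinguish any two members of $\mathcal U$.

If $H$ is too small for Lemma 1, then $\epsilon=\Omega(1)$. In that case we take $H=1$, $P=\{0\}$, $\mathcal U=\{\emptyset,P\}$ and the single query $(0,1)$, which have the same property. In both cases, round $P$ to multiples of $1/(CH^2)$ for a large integer $C$. This preserves all signs and leaves $|v|\ge1/(4H^2)$.

For $z\in C'\{0,\dots,M-1\}^k$, where $C'$ is a large integer, define
$$p^z=(x+z,\ y-|z|^2-2z\cdot x),\qquad h^z=(m+2z,\ c-|z|^2-z\cdot m).$$
Expanding gives
$$v(p^{z'},h^z)=v(p,h)-|z-z'|^2+(z'-z)\cdot(m-2x).$$
This equals $v(p,h)$ if $z'=z$, and it is at most $-1$ otherwise.

An instance consists of a choice of $U_z\in\mathcal U$ for each $z$, and contains the points $p^z$ with $p\in U_z$. Its extent along the normal $(m+2z,1)$ is $O(M^2)$. Take $M=\lfloor c_3/(H\sqrt\gamma)\rfloor$, with $c_3$ so small that $\gamma$ times this extent is less than $1/(4H^2)$. Choosing $c_2\le c_3$ ensures $M\ge1$.

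The perturbation in (1) now has no effect on the queries $h^z$, so their answers determine every $U_z$. There are $2^{\Omega(M^kH^{d+1})}$ instances, and
$$M^kH^{d+1}=\Theta(\gamma^{-k/2}H^2)=\Theta(S(\epsilon,\gamma)).$$
After scaling by $CH^2$, all coordinates are integers of size $O(M^2H^2)=O(1/\gamma)$.

For a randomized sketch, take the median of $O(\log\frac1\gamma)$ independent copies. It is correct on all $\gamma^{-O(1)}$ queries $h^z$ with probability at least $1/2$. Some fixed choice of the coins therefore distinguishes half of the instances. □

## 4 Points Close to Hyperplanes

A query is easy if many points lie close to its boundary, because a large error is then allowed. This section provides the tool that limits the remaining queries.

Let $Q,\Theta\subseteq[0,1)^k$ be dyadic cubes with sides $\alpha,\beta$, and let $I$ be a dyadic interval of length $\alpha\beta$. They define a *cell of shape $(\alpha,\beta)$*,
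$$\{(p,h):\ x\in Q,\ m\in\Theta,\ y+x\cdot m_\Theta\in I\}.$$
The cells of one shape partition the pairs $(p,h)$. A *query cube* of side $\beta\le1$ is the set of pairs whose query lies in a given dyadic cube of side $\beta$ in $\mathbb R^d$.

**Lemma 2.** *For every $s>(d+1)/2$ there is a $\kappa>0$ such that the following holds for all sufficiently small $\gamma$. Let $\mu$ be a finitely supported probability measure on pairs $(p,h)$ of the normalized problem with $|v(p,h)|\le\sqrt\gamma$. Suppose that*

- *each cell with $\beta\ge\sqrt\gamma$ and $\alpha\beta\ge\gamma$ has mass at most $\gamma^{-\kappa}(\alpha\beta)^s$, and*
- *each query cube of side $\beta\ge\gamma$ has mass at most $\gamma^{-\kappa}\beta^s$.*

*Then independent samples $(p,h),(p',h')$ from $\mu$ satisfy $\mathbb P[\,|v(p,h')|<\gamma\,]\ge\gamma^{1.1}$.*

We need two auxiliary lemmas. The first is a variant of the double large sieve of Bombieri and Iwaniec [5].

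**Lemma 3.** *Let $\mu_1,\mu_2$ be finitely supported measures on $[0,1)^k\times\mathbb R$, and let $\Lambda\ge1$ be a power of two. With sums over the dyadic cubes $J$ of side $1/\Lambda$,*
$$\int_\Lambda^{2\Lambda}\Big|\iint e(\xi v(p,h))\,d\mu_1(p)\,d\mu_2(h)\Big|\,d\xi=O\Big(\Lambda^{\frac{d+1}2}\Big(\sum_J\mu_1(J)^2\sum_J\mu_2(J)^2\Big)^{1/2}\Big).$$

*Proof.* Let bars denote rounding down to multiples of $1/\Lambda$. Then $\Lambda(v(p,h)-v(\bar p,\bar h))$ is a sum of $2d$ products $f(p)g(h)$ with $|f|,|g|\le1$. The exponential series therefore writes $e(\xi(v(p,h)-v(\bar p,\bar h)))$ as $\sum_jc_j(\xi)f_j(p)g_j(h)$, with $|f_j|,|g_j|\le1$ and $\sum_j\sup_{\Lambda\le\xi\le2\Lambda}|c_j(\xi)|=O(1)$.

It thus suffices to treat weights $a_{\bar p},b_{\bar h}$ on the grid whose absolute values are at most the masses of the corresponding cubes. The double integral becomes
$$\sum_{\bar x,\bar m}e(\xi\bar x\cdot\bar m)A_{\bar x}(\xi)B_{\bar m}(\xi),\qquad A_{\bar x}=\sum_{\bar y}a_{\bar x,\bar y}e(\xi\bar y),\quad B_{\bar m}=\sum_{\bar c}b_{\bar m,\bar c}e(\xi\bar c).$$
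By the large sieve [11], a matrix $(e(l\theta_j))_{0\le l<\Lambda,\,j}$ has norm at most $\sqrt{2\Lambda}$ if the $\theta_j$ are $1/\Lambda$-separated modulo 1. The numbers $\xi j/\Lambda^2$ with $0\le j<\Lambda$ split into four such sets. Taking tensor powers, the matrix $(e(\xi\bar x\cdot\bar m))$ has norm $O(\Lambda^{k/2})$. Orthogonality gives $\int_\Lambda^{2\Lambda}\sum_{\bar x}|A_{\bar x}|^2=\Lambda\|a\|^2$, and likewise for $B$. Now apply Cauchy–Schwarz. □

The second lemma finds a point of differentiability by repeatedly improving a derivative, a strategy known from the work of Preiss [13].

**Lemma 4.** *Let $F$ be Lipschitz on $\Gamma=[0,\frac12]^2$ with $F(0)=0$ and $F(a,b)\ge s(a+b)$, where $s\ge1$. For every $0<\zeta<\frac14$, the function $F$ is differentiable at some interior point $z=(a,b)$ with*
$$|z|<\zeta\quad\text{and}\quad\inf_{0<r\le1/4}\frac{F(a+r,b)+F(a,b+r)-2F(a,b)}r>2s-\zeta.\tag{4}$$

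*Proof.* Suppose not. Call $z\in\Gamma$ *admissible* if it satisfies (4). Call $u\in\mathbb R^2$ a *subgradient* at $z$ if $F(z')\ge F(z)+u\cdot(z'-z)-o(|z'-z|)$ for $z'\in\Gamma$. Put $\sigma=\zeta/8$.

*Claim.* Let $z$ be admissible, with a subgradient $u$ such that $u_1+u_2\ge2s-\zeta/2$. Then for every nonzero $\ell\in\mathbb R^2$, some admissible point has a subgradient $u+q$ with $|q|=\sigma$ and $\ell\cdot q\ge-\sigma^2/4$.

To prove the claim, choose $0<\theta\le\sigma/2$ with $2\theta|\ell|\le\sigma^2/4$. Choose $r_0>0$ such that
$$G(z'):=F(z')-F(z)-u\cdot(z'-z)\ge-\theta|z'-z|$$
on $U=\{z'\in\Gamma:|z'-z|\le r_0\}$. For $y\in\mathbb R^2$ let
$$g(y)=\min_{z'\in U}\big(G(z')+\sigma|y-z'|\big).$$
This function is $\sigma$-Lipschitz, and $-\theta|y-z|\le g(y)\le\sigma|y-z|$. A minimizer $z'$ satisfies $|z'-z|\le4|y-z|$, and $G(z'')\ge G(z')-\sigma|z''-z'|$ for all $z''\in U$.

If $y$ lies in a small enough ball around $z$, then $z'$ is admissible. Indeed, for $r\le r_0/2$ the quotient in (4) at $z'$ is at least $u_1+u_2-2\sigma\ge2s-3\zeta/4$. For $r\ge r_0/2$ it converges uniformly to the quotient at $z$ as $y\to z$.

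Within this ball, $\ell\cdot\nabla g\ge-2\theta|\ell|$ holds on a set of positive measure. Otherwise, integration along almost every line parallel to $\ell$ and continuity would give $g(z+t\ell)\le-2\theta t|\ell|$ for small $t>0$, which is false.

By Rademacher's theorem, we can choose $y$ in this set so that it is neither on $\partial\Gamma$ nor a point of $\Gamma$ where $F$ fails to be differentiable. Put $q=\nabla g(y)$. Since $z'$ is admissible, our assumption forces $z'\ne y$. The function $G(z')+\sigma|\cdot-z'|$ touches $g$ from above at $y$, so $|q|=\sigma$. Finally,
$$G(z'')-G(z')\ge g(y+z''-z')-g(y)\qquad(z''\in U)$$
shows that $u+q$ is a subgradient at $z'$. This proves the claim.

Let $K$ be a Lipschitz constant of $F$ and let $A=(2K+1)^2/\zeta$. Start with $z=0$ and $u=(s,s)$, and apply the claim repeatedly with $\ell=u+(A,A)$. Each step increases $|u+(A,A)|^2$ by at least $\sigma^2/2$.

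Before each step we have $u_1,u_2\le K$ and $u_1+u_2\ge0$. So the new subgradient $u'$ has $|u'|\le2K+1$. Together with $|u'+(A,A)|^2\ge2(s+A)^2$, this gives
$$u_1'+u_2'\ge2s-\frac{(2K+1)^2}{2A}=2s-\frac\zeta2.$$
Hence the iteration never stops, although $u$ stays bounded. This is a contradiction. □

*Proof of Lemma 2.* Suppose there is a sequence of counterexamples with $\kappa,\gamma\to0$. Write $A\lesssim B$ for $A\le\gamma^{-o(1)}B$ along this sequence. For $z=(a,b)\in\Gamma$, a *$z$-cell* is a cell of shape $(\gamma^a,\gamma^b)$, with both sides rounded up to powers of two.

**Step 1: Making the measure uniform.** A $z$-cell meets $O(\gamma^{-C|z-z'|})$ of the $z'$-cells. Indeed, the number of choices of $Q',\Theta'$ is of this form. Once they are fixed, $y+x\cdot m_{\Theta'}$ varies by at most $\alpha\beta+k\min(\alpha,\alpha')\max(\beta,\beta')$.

Take a net of $j$ points in $\Gamma$ whose mesh tends to zero so slowly that $(\log\frac1\gamma)^j=\gamma^{-o(1)}$. For each net point there are $O(\gamma^{-d})$ cells. Discard those of mass below $\gamma^{d+1}$. Classify the remaining pairs by the dyadic ranges of the masses of their $j$ cells, and keep a class of mass $\vartheta=\gamma^{o(1)}$. Then repeatedly delete any of these cells that retains less than a $\vartheta/(2j)$ fraction of its original mass. This loses mass at most $\vartheta/2$.

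Restrict $\mu$ to what remains and normalize it. The hypotheses still hold with some $\kappa\to0$, and
$$\mathbb P[\,|v(p,h')|<\gamma\,]\lesssim\gamma^{1.1}.\tag{5}$$
For each net point, all occupied cells now have the same mass up to a factor $\gamma^{-o(1)}$.

Write the number of occupied $z$-cells as $\gamma^{-F_\gamma(z)}$. By the comparison above, the functions $F_\gamma$ are uniformly Lipschitz up to an additive $o(1)$. A subsequence therefore converges uniformly to a Lipschitz function $F$. Comparing with the nearest net point, we obtain, uniformly in $z$:
$$\text{there are }\lesssim\gamma^{-F(z)}\text{ occupied $z$-cells, each of mass }\lesssim\gamma^{F(z)}.\tag{6}$$
Changing a shape by constant factors does not affect (6). We have $F(0)=0$, and the first hypothesis gives $F(a,b)\ge s(a+b)$.

**Step 2: Choosing a shape.** Fix $0<\rho\le1/10$ with $s\ge(d+1)/2+2\rho$. Lemma 4 gives a point of differentiability $z=(a,b)$ with $a+b\le1/4$, $F(z)\le\rho/4$ and
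$$F(a+r,b)+F(a,b+r)\ge2F(z)+(d+1+2\rho)r\qquad(0\le r\le1/4).\tag{7}$$
Let $R$ range over the $z$-cells, and let $(\alpha,\beta)$ be their shape. Fix a smooth $\varphi:\mathbb R\to[0,1]$ that is supported in $(-1,1)$ and equals 1 on $[-\frac12,\frac12]$. Define
$$Z(\xi)=\sum_R\iint_{R\times R}e\Big(\frac{\xi v(p,h')}{\alpha\beta}\Big)d\mu\,d\mu,$$
$$B(\delta)=\sum_R\iint_{R\times R}\frac1\delta\,\varphi\Big(\frac{v(p,h')}{\alpha\beta\delta}\Big)d\mu\,d\mu=\int Z(\xi)\hat\varphi(\delta\xi)\,d\xi.$$
With $\delta_1=\gamma/(\alpha\beta)$, the probability in (5) is at least $\gamma B(\delta_1)$.

**Step 3: Comparing scales.** We show that for powers of two $1\le\Lambda\le1/\delta_1$,
$$\int_{\Lambda\le|\xi|\le2\Lambda}|Z(\xi)|\,d\xi\lesssim\gamma^{F(z)}\Lambda^{-\rho}.\tag{8}$$
Apply Lemma 3 to the two marginals of each $\mu|_R$ in the rescaled coordinates of (2). Since $\sum_R\mu(R)=1$, the integral is $O(\Lambda^{(d+1)/2}\sqrt{M_1M_2})$. Here $M_1$ and $M_2$ are the largest masses of rescaled $1/\Lambda$-cubes of points and of queries, respectively.

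A rescaled cube of points is a cell of shape $(\alpha/\Lambda,\beta)$. A rescaled cube of queries is covered by $O(1)$ query cubes of side $\beta/\Lambda$. The hypotheses give $M_1,M_2\lesssim\Lambda^{-s}$, so the integral is $\lesssim\Lambda^{-2\rho}$. As $F(z)\le\rho/4$, this proves (8) for $\Lambda\ge\gamma^{-1/4}$.

Now let $\Lambda=\gamma^{-r}$ with $r\le1/4$. On the support of $\mu$ we have $|v(p,h)|\le\sqrt\gamma\le\alpha\beta/\Lambda$. By (2), the supported pairs of $R$ in one rescaled cube of queries therefore lie in $O(1)$ cells of shape $(\alpha,\beta/\Lambda)$. So (6) gives $M_1M_2\lesssim\gamma^{F(a+r,b)+F(a,b+r)}$, and (8) follows from (7).

For $\Lambda>1/\delta_1$, monotonicity of $M_1$ and $M_2$ bounds the integral by $\lesssim\gamma^{F(z)}\delta_1^\rho(\delta_1\Lambda)^{(d+1)/2}$. For $|\xi|\le1$ we use $|Z(\xi)|\le\sum_R\mu(R)^2\lesssim\gamma^{F(z)}$. If $\delta_1\le\delta\le1$, then
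$$|\hat\varphi(\delta\xi)-\hat\varphi(\delta_1\xi)|=O\big(\min\{\delta|\xi|,\ 1,\ (\delta_1|\xi|)^{-d}\}\big).$$
Summing over $\Lambda$ yields
$$|B(\delta)-B(\delta_1)|\lesssim\gamma^{F(z)}\delta^\rho.\tag{9}$$

**Step 4: The initial estimate.** Since $F$ is differentiable at $z$, we can fix $0<t\le1/4$ with
$$F(a+t,b)+F(a,b+t)-F(a+t,b+t)\le F(z)+\rho t/2.$$
Let $\tau$ be $\gamma^t$ rounded up to a power of two. We refine the $z$-cells in two ways. The classes $P$ are the cells of shape $(\alpha\tau,\beta)$. The classes $L$ are the intersections of $z$-cells with cells of shape $(\alpha,\beta\tau)$. Each cell of the latter shape meets $O(1)$ of the $z$-cells.

By the bound on the number of cells in (6), at least half of the mass consists of pairs $\omega$ whose classes satisfy
$$\mu(P_\omega)\gtrsim\gamma^{F(a+t,b)}\quad\text{and}\quad\mu(L_\omega)\gtrsim\gamma^{F(a,b+t)}.$$
Every set $P\cap L$ is covered by $1/\tau$ cells of shape $(\alpha\tau,\beta\tau)$, so its mass is $\lesssim\tau^{-1}\gamma^{F(a+t,b+t)}$. Hence
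$$\sum_{\mu(P\cap L)>0}\mu(P)\mu(L)=\int\frac{\mu(P_\omega)\mu(L_\omega)}{\mu(P_\omega\cap L_\omega)}\,d\mu(\omega)\gtrsim\tau\gamma^{F(z)+\rho t/2}.$$

For a term of this sum, take supported pairs $(p,h)\in P$, $(p',h')\in L$ and $(p'',h'')\in P\cap L$. They lie in the same $z$-cell. The definition of $P$ gives $v(p,h')-v(p'',h')=O(\alpha\beta\tau)$. The definition of $L$ gives $v(p'',h')-v(p',h')=O(\alpha\beta\tau)$. Also $|v(p',h')|\le\sqrt\gamma\le\alpha\beta\tau$.

Thus $|v(p,h')|=O(\alpha\beta\tau)$, and $B(C\tau)\gtrsim\gamma^{F(z)+\rho t/2}$ for a suitable constant $C$. The error in (9) is only $\lesssim\gamma^{F(z)+\rho t}$. Therefore $B(\delta_1)\gtrsim\gamma^{F(z)+\rho t/2}\ge\gamma^{0.05}$, which contradicts (5). □

## 5 Sketching and Streaming Algorithms

We begin with $\epsilon=0$.

**Lemma 5.** *For every fixed $s>(d+1)/2$ we have $T(0,\gamma,n)=O(\gamma^{-s}\log2n)$.*

*Proof.* We prove the bound $K\gamma^{-s}\log2n$ by induction, for a large constant $K\ge1$. Fact 1 covers parameters above any fixed threshold. So let $\gamma$ be small, and assume the bound for parameters greater than $2\gamma$. To obtain it for $2\gamma$, we solve the grid problem with parameter $\gamma$ for a set $X$.

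Store $|X|$ and a $\gamma^{9/8}$-approximation. It has $O(\gamma^{-(d+1)/2})$ points, since $9d\le2(d+1)^2$ for $d\ge2$. It gives estimates $\tilde N$ with error at most $E=\gamma^{9/8}|X|$. If $\tilde N(h,-\gamma)-\tilde N(h,\gamma)\ge2E$, then $\tilde N(h,\gamma)+E$ is a valid answer. Call the other queries *light*. For a light query, fewer than $4E$ points have $|v(p,h)|<\gamma$.

Let $W$ be the set of pairs $(p,h)$ with $p\in X$, $h$ light and $|v(p,h)|\le\sqrt\gamma$. We cover $W$ by sets of three kinds:

- cells with $\beta\ge\sqrt\gamma$ and $\alpha\beta\ge\gamma$, at cost $(\alpha\beta)^s$;
- query cubes of side $\beta\ge\gamma$, at cost $\beta^s$;
- the set of all pairs with a given point $p$, at cost $1/|X|$.

Take $\kappa$ from Lemma 2. We may assume $\kappa\le1/50$. Suppose that the cheapest fractional cover costs at least $\gamma^\kappa$. By linear programming duality, some probability measure on $W$ gives each set a mass of at most $\gamma^{-\kappa}$ times its cost. Lemma 2 and the bound on the mass of single points then give
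$$\gamma^{1.1}\le\mathbb P[\,|v(p,h')|<\gamma\,]\le4\gamma^{9/8-\kappa},$$
which is false for small $\gamma$. The greedy cover costs at most $1+\ln|W|$ times the fractional optimum [6]. So there is a cover of cost at most $\gamma^{\kappa/2}$.

Let $X_1$ consist of the points whose sets are in this cover. Then $|X_1|\le|X|/2$, and we sketch $X_1$ by repeating the whole construction. It remains to answer light queries on $X_0=X\setminus X_1$.

For each query cube of the cover, store a sketch of $X_0$ by Fact 2 with $\alpha=1$. It answers all queries in that cube.

For the other light queries, order the cells of the cover by nonincreasing $\beta$. Given $h$, assign each $p\in X_0$ to the first cell that contains $(p,h)$, if there is one. Consider a cell $R$ with slope cube $\Theta$. The slope cube of every earlier cell either contains $\Theta$ or is disjoint from it. Hence the set $X_R$ assigned to $R$ is the same for all queries with $m\in\Theta$. We sketch $X_R$ by Fact 2.

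Every unassigned point has $|v(p,h)|>\sqrt\gamma$, because $W$ is covered. Divide the queries into $O(\gamma^{-d/2})$ dyadic cubes of side at most $\sqrt\gamma/d$. Within one such cube the unassigned set is constant, and $v(p,\cdot)$ varies by at most $\sqrt\gamma$. So all remaining light queries in the cube contain the same number of unassigned points, and we store this number.

Each cell or query cube in the cover costs at most $\gamma^{\kappa/2}$, so the induction hypothesis applies to its rescaled problem. Its description and sketch take $O(K\gamma^{-s}\log\frac1\gamma)$ times its cost in bits. The construction is repeated $O(\log\frac1\gamma)$ times. By Fact 1,
$$T(0,2\gamma,n)=O\Big(\big(\gamma^{-(d+1)/2}+K\gamma^{\kappa/2-s}\big)\log^2\tfrac1\gamma\cdot\log2n\Big).$$
This is at most $K(2\gamma)^{-s}\log2n$ once $\gamma$ is below a threshold that does not depend on $K$. □

With $\epsilon>0$, halfspaces that contain many points also become easy. The others lead to few subproblems, which we count as in Dudley's approximation of convex bodies [9].

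**Lemma 6.** *For every fixed $0<\eta\le1$ and all $0<\epsilon\le1/3$ we have $T(\epsilon,\gamma,n)=O(\epsilon^{-\nu}\gamma^{-k/2-\eta}\log2n)$.*

*Proof.* We use the same induction, with a constant $K$ independent of $\epsilon$, and again consider the grid problem. If $\epsilon^{-\nu}\ge1/\gamma$, then Lemma 5 already gives the bound. Otherwise
$$\epsilon^{-2d/(d+1)}=(\epsilon^{-\nu})^{1+k/2}\le\epsilon^{-\nu}\gamma^{-k/2}.$$

Let $\sigma=\Theta(\gamma^{\eta/(4d)})$ be a power of four, and let $\tau=c_4\sigma^d$ for a small constant $c_4$. Store $|X|$ and an $\epsilon\tau$-approximation, which has $O(\epsilon^{-\nu}\gamma^{-k/2-\eta/2})$ points. If its estimate of $N(h,0)$ is at least $2\tau|X|$, then that estimate is a valid answer. Call the other queries *shallow*. They satisfy $N(h,0)\le3\tau|X|$.

There are $O(\sigma^{-d})$ queries $g$ in $\sigma\mathbb Z^d\cap([0,1)^k\times[-d,0])$. Let $X_1$ be the union of the sets $\{p\in X:v(p,g)\ge0\}$ that have at most $3\tau|X|$ points. For small $c_4$ we have $|X_1|\le|X|/2$, and we repeat the construction on $X_1$. Let $X_0=X\setminus X_1$.

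Rounding down a shallow query $h$ gives such a $g$ with $v(p,h)-d\sigma\le v(p,g)\le v(p,h)$. Consequently,
$$v(p,h)<d\sigma\qquad\text{for all }p\in X_0\text{ and all shallow }h.\tag{10}$$

Call a pair $(Q,\Theta)$ of dyadic cubes of side $\sqrt\sigma$ *active* if $v(p,h)\ge0$ for some $p\in X_0$ with $x\in Q$ and some shallow $h$ with $m\in\Theta$. For two such witnesses, (10) gives
$$(x-x')\cdot(m-m')=v(p,h)+v(p',h')-v(p,h')-v(p',h)\ge-2d\sigma,$$
and therefore
$$|x-x'|^2+|m-m'|^2\le|(x+m)-(x'+m')|^2+4d\sigma.$$
So the witnesses with $x+m$ in a given cube of side $\sqrt\sigma$ account for $O(1)$ active pairs. In total there are $O(\sigma^{-k/2})$ active pairs.

For each active pair, consider the points of $X_0$ with $x\in Q$. Keep those for which $y+x\cdot m_\Theta$ is within $2d\sigma$ of its maximum over these points, and sketch them by Fact 2. By (2) and (10), the omitted points have $v(p,h)<0$ for every shallow $h$ with $m\in\Theta$. Summing the answers of the active pairs with $m\in\Theta$ thus gives a valid answer for $X_0$.

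The active pairs take $O(\sigma^{-k/2}K\epsilon^{-\nu}(\gamma/\sigma)^{-k/2-\eta}\log\frac1\gamma)$ bits. Including all repetitions,
$$T(\epsilon,2\gamma,n)=O\Big(\epsilon^{-\nu}\gamma^{-k/2-\eta}\big(\gamma^{\eta/2}+K\sigma^\eta\big)\log^2\tfrac1\gamma\cdot\log2n\Big).$$
This closes the induction for small $\gamma$. □

*Proof of Theorem 2.* Store $|X|$ and a simplex with vertices in $X$ that has maximum volume within the affine hull of $X$. Use affine coordinates in which its vertices are the origin and unit vectors, padding with zeros if necessary. By maximality, $X\subset[-1,1]^d$.

In these coordinates, a query has a normal $w'$ with $\|w'\|_\infty\le D(w,X)$. If $w'=0$, the answer is $0$ or $|X|$. Otherwise we divide by $\|w'\|_\infty$. After one of $d2^d$ combinations of reflections and a coordinate exchange, the query reads $v(p,h)\ge0$ with $m\in[0,1]^k$. The map $(x,y)\mapsto((x+\mathbf 1)/3,(y+1)/6)$ then leads to the normalized problem, where any parameter at most $\gamma/6$ suffices. For each of the $d2^d$ cases, store the smaller of the sketches from Lemmas 5 and 6. □

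To pass from encodings to weighted subsets, we use the pigeonhole argument behind Beck's partial colouring method [4].

*Proof of Theorem 3.* If $\epsilon<\gamma^d$, replace $\epsilon$ by 0, which does not change $S$. Choose $\epsilon'$ and $\gamma'$ as small constant multiples of $\epsilon/\log n$ and $\gamma/\log n$, rounded down to powers of two when nonzero.

Let $Y$ consist of $N$ points with positive integer weights of total at most $2n$. Sketch each of its $2^N$ subsets, with their weights, using parameters $(\epsilon'/3,\gamma'/2)$. Use the simplex of $Y$ for all of them. The simplex then need not be stored, and (1) holds with the extent $D=D(w,Y)$. Each sketch has at most $b=O(S(\epsilon',\gamma')\gamma'^{-\eta}\log2n)$ bits.

If $N\ge10(b+1)$, then at least $2^{0.9N}$ subsets share a sketch. Two of them, $A$ and $B$, differ in at least $N/4$ points, and we may assume $|B\setminus A|\ge N/8$. Since they have the same sketch,
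$$(1-\epsilon')N_B(w,t+\gamma'D)\le N_A(w,t)\le(1+\epsilon')N_B(w,t-\gamma'D).$$
Hence the counts of the weighted set $Z=Y-B+A$ are valid answers for $Y$ with parameters $(\epsilon',\gamma')$. The support of $Z$ has at most $7N/8$ points.

We find such a $Z$ by trying all ways of multiplying the weights by 0, 1 or 2. Whether a query is answered correctly depends only on its face in an arrangement of hyperplanes through the origin of $(w,t)$-space. These hyperplanes have integer coefficients of size $O(\Delta/\gamma')$. By Cramer's rule, every face contains an integer query of $O(\log(\Delta/\gamma'))$ bits. Enumerating these queries tests a candidate within the claimed memory.

Finally, we apply merge-and-reduce as in [2]. We keep a buffer and at most one summary for each of $O(\log n)$ levels, all with at most $10(b+1)$ points. Two summaries on the same level are united, reduced at most six times, and moved up one level. This suffices because $(7/8)^6<1/2$.

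Each input point takes part in $O(\log n)$ reductions, and the extent of a subset never exceeds that of $X$. So the perturbations add up to at most $\gamma D(w,X)$, and the error factors multiply to a number in $[1-\epsilon,1+\epsilon]$. In particular, the total weight stays below $2n$. The union of the buffer and the summaries is the required set. □

## 6 Conclusion and Discussion

We have determined both exponents in the space complexity of perturbed halfspace counting in fixed dimension. The cost of accuracy is $\epsilon^{-4d/(d+1)^2}$, which is sublinear in $1/\epsilon$ and decreases with the dimension. Once $\epsilon$ reaches $\gamma^{(d+1)^2/(4d)}$, the counting error can be removed altogether without changing the exponent of the space bound.

The upper bounds have three limitations. The compactness argument in Lemma 2 gives no explicit constants, and we do not know whether $\gamma^{-\eta}$ can be replaced by a polylogarithmic factor. The streaming algorithm relies on exhaustive search. Finally, it does not support deletions, for which Theorem 1 remains valid but we prove no matching upper bound.

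## References

[1] A. Adibelli and I. Tomon. Discrepancy of geometric incidences. arXiv:2608.28354, 2026.

[2] P. Agarwal, S. Har-Peled, and K. Varadarajan. Approximating extent measures of points. *J. ACM*, 51(4):606–635, 2004.

[3] R. Alexander. Geometric methods in the study of irregularities of distribution. *Combinatorica*, 10:115–136, 1990.

[4] J. Beck. Roth's estimate of the discrepancy of integer sequences is nearly sharp. *Combinatorica*, 1:319–325, 1981.

[5] E. Bombieri and H. Iwaniec. On the order of $\zeta(\frac12+it)$. *Ann. Scuola Norm. Sup. Pisa*, 13:449–472, 1986.

[6] V. Chvátal. A greedy heuristic for the set-covering problem. *Math. Oper. Res.*, 4:233–235, 1979.

[7] A. Cohen, C. Pohoata, and D. Zakharov. Lower bounds for incidences. arXiv:2409.07658, 2024.

[8] G. da Fonseca and D. Mount. Approximate range searching: The absolute model. *Comput. Geom.*, 43:434–444, 2010.

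[9] R. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 10:227–236, 1974.

[10] J. Matoušek. Tight upper bounds for the discrepancy of half-spaces. *Discrete Comput. Geom.*, 13:593–601, 1995.

[11] H. Montgomery and R. Vaughan. The large sieve. *Mathematika*, 20:119–134, 1973.

[12] C. Pohoata. The sharp exponent for the minimal distance problem. arXiv:2607.20422, 2026.

[13] D. Preiss. Differentiability of Lipschitz functions on Banach spaces. *J. Funct. Anal.*, 91:312–345, 1990.

[14] C. Schwiegelshohn and C. Sohler. Logistic regression in datastreams. Technical Report 01/2014, SFB 876, TU Dortmund, 2014.

[15] Z. Wei and K. Yi. Tight space bounds for two-dimensional approximate range counting. *ACM Trans. Algorithms*, 14(2), Article 23, 2018.
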